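# A Kraft inequality for resilient control of networked switched systems under deception attack and DoS attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time switched linear plant sends its state and mode to a remote controller. Each packet is dropped with probability $\bar\beta$, and its state is replaced by a false value of known maximal size with probability $\bar\alpha$. The switching law sits at the plant, reads the true state and obeys a dwell time. We show that the condition for mean square stabilization from a known ball of initial states is $(\bar\alpha+\bar\beta-\bar\alpha\bar\beta)\kappa^2<1$, where $\kappa$ is defined by a Kraft-type inequality for singular values of matrix products. Necessity holds for every plant. Sufficiency is proved for invertible, controllable plants satisfying a no-overlap condition. This class contains almost every plant, even with a single input. For these plants, one stored input sequence combined with state-dependent switching achieves any rate above $\kappa$ without using the network. A controller that receives the whole switching signal but no genuine state cannot go below $\kappa$. In particular, if switching is unrestricted and no mode shortens any vector, such a plant withstands permanent attack if and only if $\sum_p|\det A_p|^{-1}>1$.

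## 1 Introduction

A switched system has two means of control, the continuous input and the choice of the active subsystem. The second can be powerful by itself, since a state-dependent switching law may stabilize a system that no fixed switching sequence stabilizes (Stanford and Urbano, 1994). Sufficient conditions were given by Geromel and Colaneri (2006), and the best achievable rate was studied by Jungers and Mason (2017).

When the loop is closed over a network, the input is computed from data that an adversary may drop or forge. For non-switched plants, limits are known for packet loss (Sinopoli et al., 2004), finite data rate (Nair and Evans, 2004) and corrupted sensors (Fawzi et al., 2014).

Zhao et al. (2024) studied switched plants under Bernoulli denial-of-service (DoS) and deception attacks. They obtained practical stability from linear matrix inequalities, and asked how the switching signal could be used to remove the effect of deception. Their mixed strategy turns the input off near the origin and hands control to a state-dependent switching law. It therefore applies only when switching alone can finish the task. This leaves the underlying question open: **for which plants and attack probabilities does any stabilizing pair of switching law and controller exist?**

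Two mechanisms go beyond switching alone. In the model of Zhao et al. the mode cannot be forged, so the switching law can use it to tell the controller about the state. Also, a nonzero input makes the subsystems affine, and the switching law can choose among the resulting translations. We show that, for almost every plant, the second mechanism achieves every rate that the two achieve together under permanent deception, up to an arbitrarily small loss. It needs no communication.

The closest result in control is that of Dettmann et al. (2020). They proved by a volume count that switching alone cannot beat the rate $(\sum_p|\det A_p|^{-1})^{-1/n}$, a bound that switching alone need not attain. Work on switched affine systems gives sufficient Lyapunov conditions for practical stability (Deaecto and Geromel, 2017; Cinto et al., 2026).

Our construction is also related to self-affine sets with typical translations (Falconer, 1988; Jordan et al., 2007), and to the problem of their interior (Feng and Feng, 2022). We borrow the idea of transversality from that theory. Our translations may vary with time, which helps. However, all of them come from one common, possibly scalar, input, and our maps need not be contractions.

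The main contributions are as follows.

1. For every plant and dwell time, we define a number $\kappa$ and prove that no design has a smaller rate under permanent deception.
2. Under Assumption 1 below, which holds for almost every plant, every rate above $\kappa$ is achieved from a known ball of initial states by a controller that receives nothing. Plants in which every mode expands every vector can be stabilized this way.
3. Under the same assumption, and with a known bound on the false data, we find the exact set of attack probabilities that allow mean square stabilization from a known ball.

Section 2 describes the model, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its operator norm. $\mathbb B(z,r)$ is a closed ball and $\mathbb B=\mathbb B(0,1)$. Lebesgue measure on $\mathbb R^n$, normalized so that $\mathbb B$ has measure one, is $\mu$. For an $n\times n$ matrix with singular values $s_1(A)\ge\dots\ge s_n(A)$, put

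$$\Phi(A)=\prod_{i=1}^n\max\{1,s_i(A)\}=\max_{0\le j\le n}\|\wedge^jA\|.$$

The second expression gives $\Phi(AA')\le\Phi(A)\Phi(A')$.

## 2 Problem formulation

Consider the switched linear system

$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^{n_u}$ and $\sigma(k)\in\mathcal M=\{1,\dots,m\}$ with $m\ge2$. At each time the plant sends $(x(k),\sigma(k))$ to the controller. We use the attack model of Zhao et al. (2024). The variables $\alpha(k),\beta(k)$, $k\ge0$, are mutually independent Bernoulli variables with means $\bar\alpha,\bar\beta\in[0,1]$.

**Deception attack:** If $\alpha(k)=1$, the state in the packet is replaced by a vector $x_a(k)$ of the attacker's choice. It satisfies $\|x_a(k)\|\le\bar\gamma$ for a known $\bar\gamma\ge0$. The mode is not altered.

**DoS attack:** If $\beta(k)=1$, the whole packet is lost, whatever the value of $\alpha(k)$.

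Thus a packet is lost or forged with probability

$$\theta=\bar\alpha+\bar\beta-\bar\alpha\bar\beta.$$

**Definition 1.** Fix an integer dwell time $\tau_d\ge1$. A *design* consists of a switching law and a controller, both Borel measurable.

- The switching law computes $\sigma(k)$ from $x(0),\dots,x(k)$ and $u(0),\dots,u(k-1)$. Every mode, including the initial one, is held for at least $\tau_d$ steps.
- The controller computes $u(k)$ from what it has received up to time $k$.

**Definition 2.** System (1) is *mean square stabilizable* if for every $\delta>0$ there is a design such that $\mathbb E\|x(k)\|^2\to0$ for all $\|x(0)\|\le\delta$ and all admissible false data.

**Remark 1.** As in Zhao et al. (2024), the switching law reads the true state and the actuator link is not attacked. Designs may be nonlinear and time-varying, with unlimited memory.

For a word $w=p_0\cdots p_{T-1}$ over $\mathcal M$ and a stacked input $U\in\mathbb R^{Tn_u}$, the state reached from $x$ is

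$$\phi_w(x,U)=A_wx+B_wU.$$

Here $ww'$ means $w$ followed by $w'$, so $A_{ww'}=A_{w'}A_w$ and $B_{ww'}=[A_{w'}B_w,\ B_{w'}]$. A nonempty word is *admissible* if every maximal run of one letter has length at least $\tau_d$. Admissible words are closed under concatenation. Those of length $T$ form the set $\mathcal W_T$.

**Definition 3.** The *Kraft sums* and the *Kraft radius* are

$$S_T(\lambda)=\sum_{w\in\mathcal W_T}\frac1{\Phi(\lambda^{-T}A_w)},\qquad \kappa=\inf\{\lambda>0:\ S_T(\lambda)>1\text{ for some }T\}.$$

Each $S_T$ is continuous and nondecreasing, and $S_{T+T'}\ge S_TS_{T'}$. Since $m\ge2$, $\kappa$ is finite. For $\lambda>0$,

$$\lambda>\kappa\iff S_T(\lambda)>1\text{ for some }T.\tag{2}$$

The quantity $\Phi(A)$ is, up to constants, the number of unit balls needed to cover $A\mathbb B$. It also governs data rates for observing switched systems (Berger and Jungers, 2020).

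Suppose that the $A_p$ are invertible. Call a subspace $V$ *periodic* if it has finitely many images $A_wV$. The $A_p$ permute these images, so each $A_p^{\pm1}V$ is periodic too. Call a matrix with $n$ rows *spanning* if its range lies in no periodic subspace other than $\mathbb R^n$. Left multiplication by $A_p^{\pm1}$ preserves this property.

**Assumption 1.**

(a) Every $A_p$ is invertible.

(b) The plant is controllable: no proper subspace invariant under all $A_p$ contains the ranges of all $B_p$.

(c) There are no overlaps: for distinct words $w,w'$ of equal length, $[A_w-A_{w'},\ B_w-B_{w'}]$ is spanning.

If $\{0\}$ and $\mathbb R^n$ are the only periodic subspaces, (c) says simply that different words of equal length give different maps $\phi_w$. It is an analogue of the absence of exact overlaps for self-similar sets (Hochman, 2014). The following test involves only single modes.

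**Proposition 1.** *Let the $A_p$ be invertible.*

*(i) Assumption 1 holds if $B_p-B_q$ is spanning for all $p\ne q$. It also holds if $A_p^{-1}B_p-A_q^{-1}B_q$ is spanning for all $p\ne q$.*

*(ii) A matrix $D$ is spanning if $(A_1,D)$ is controllable and no ratio of two distinct eigenvalues of $A_1$ is a root of unity.*

*Consequently, for all $n,n_u\ge1$ and $m\ge2$, Lebesgue almost every plant satisfies Assumption 1.*

**Proof.** See Appendix D. ∎

## 3 Main Results

### 3.1 A limit for all designs

The first theorem does not need Assumption 1.

**Theorem 1.** *Suppose $\kappa>0$. There is $c>0$, depending only on the plant and $\tau_d$, with the following property. For every design and every $\delta>0$, some initial state with $\|x(0)\|\le\delta$ satisfies, under the attack $x_a\equiv0$,*

$$\mathrm{Prob}\{\|x(k)\|>c\,\delta\kappa^k\}\ge\tfrac14\theta^k\quad\text{for infinitely many }k.\tag{3}$$

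*In particular, system (1) is not mean square stabilizable if $\theta\kappa^2\ge1$.*

**Proof.** See Appendix A. ∎

**Remark 2.** For $\bar\alpha=1$ and $\bar\beta=0$, the controller receives the entire switching signal. The theorem then covers every scheme that encodes the state in the modes.

### 3.2 Switching with a stored input

The next theorem is the central result. It matches Theorem 1 without using the network.

**Theorem 2.** *Let Assumption 1 hold and let $\lambda>\kappa$. There are a period $T$, vectors $\bar u(0),\dots,\bar u(T-1)$ and a constant $C$ such that the following holds for every $\delta>0$. Apply the input*

$$u(k)=\delta\lambda^k\,\bar u(k\bmod T).\tag{4}$$

*Whenever $\|x(jT)\|\le\delta\lambda^{jT}$, some word in $\mathcal W_T$ leads to*

$$\|x((j+1)T)\|\le\tfrac12\delta\lambda^{(j+1)T}.\tag{5}$$

*A switching law that plays such a word in each period ensures*

$$\|x(k)\|\le C\delta\lambda^k\qquad\text{for all }k\ge0,\ \|x(0)\|\le\delta.$$

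**Proof.** See Appendix B. ∎

**Remark 3.** Under Assumption 1, the infimum of the achievable rates under permanent deception is therefore $\kappa$, whether the controller receives every mode or none. It does not depend on the matrices $B_p$. If $\kappa<1$, one design gives exponential convergence under all attacks on the channel, including unbounded false data and forged modes.

**Remark 4.** The margin in (5) gives robustness. Let $\lambda<1$, and add to (1) a disturbance of norm at most $\bar d$. Its effect over one period is at most $C_0\bar d$ for some constant $C_0$. In period $j$, replace the amplitude $\delta\lambda^{jT}$ by $\delta_j=\max\{\delta\lambda^{jT},2C_0\bar d\}$. Since $\frac12\lambda^T\delta_j+C_0\bar d\le\delta_{j+1}$, induction gives $\|x(jT)\|\le\delta_j$ for all $j$.

The Kraft radius has a closed form in two useful cases.

**Corollary 1.** *(i) Let $\tau_d=1$, let the $A_p$ be invertible, and put*

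$$\kappa_0=\Big(\sum_p|\det A_p|^{-1}\Big)^{-1/n}.$$

*Then $\kappa\ge\kappa_0$, with equality if $\kappa_0<\min_ps_n(A_p)$. If $\min_ps_n(A_p)\ge1$, then*

$$\kappa<1\iff\sum_p|\det A_p|^{-1}>1.$$

*(ii) Let $A_p=aO_p$ with $a>0$ and $O_p$ orthogonal. Then $\kappa=az^{-1/n}$, where $z>1$ solves $z^{\tau_d}=z^{\tau_d-1}+m-1$.*

**Proof.** See Appendix D. ∎

**Remark 5.** The number $\kappa_0$ is the lower bound of Dettmann et al. (2020, Theorem 2) for switching with $u=0$. Under Assumption 1 and the equality condition in (i), it is the exact optimal rate once a stored input is allowed.

If packets occasionally arrive, almost sure convergence does not require a bound on the initial state.

**Corollary 2.** *Let Assumption 1 hold, and let $\kappa<\lambda<1$ and $\bar\beta<1$. There is one design such that $\sup_k\lambda^{-k}\|x(k)\|<\infty$ almost surely, for every $x(0)\in\mathbb R^n$, every $\bar\alpha$ and all false states, bounded or not.*

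**Proof.** See Appendix D. ∎

### 3.3 The exact range of attack probabilities

**Theorem 3.** *Let Assumption 1 hold. System (1) is mean square stabilizable if and only if*

$$(\bar\alpha+\bar\beta-\bar\alpha\bar\beta)\,\kappa^2<1.\tag{6}$$

*Equivalently, $\sum_{w\in\mathcal W_T}\Phi(\theta^{T/2}A_w)^{-1}>1$ for some $T$. In that case the convergence can be made exponential, uniformly over $\|x(0)\|\le\delta$ and the false data.*

**Proof.** See Appendix C. ∎

**Remark 6.** The two attack probabilities enter (6) symmetrically, and $\bar\gamma$ does not enter. The condition has the form of the classical packet-loss threshold, with $\kappa$ in place of the spectral radius.

**Remark 7.** For $\kappa\ge1$, the design uses the exact model and lets the state grow beyond $\bar\gamma$ before steering it to zero. It gives the convergence in Definition 2, which is the notion of asymptotic stability used by Zhao et al. (2024). Lyapunov stability is not claimed in this case.

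## 4 Examples

### 4.1 Example 1

Let $n=1$, $\tau_d=1$, $A_1=A_2=3/2$ and $B_1=-B_2=1$. Then $\kappa=3/4$. Apply $u(k)=\delta(3/4)^{k+1}$ and choose the mode whose input opposes $x(k)$. Induction gives $|x(k)|\le\delta(3/4)^k$ whenever $|x(0)|\le\delta$.

Now take $B_1=B_2=1$, so that the modes coincide. The Kraft radius is still $3/4$. However, under any stored input the difference of two trajectories grows like $(3/2)^k$. Hence Assumption 1(c) cannot be dropped.

### 4.2 Example 2

Let

$$A_1=1.2\begin{bmatrix}0.6&-0.8\\0.8&0.6\end{bmatrix},\qquad A_2=A_1^{\mathsf T},\qquad B_1=B_2=\begin{bmatrix}1\\0\end{bmatrix}.$$

With $u=0$, every switching signal gives $\|x(k)\|=1.2^k\|x(0)\|$. A strategy that turns the input off near the origin therefore cannot contract there.

The ratio $\varrho$ of the eigenvalues of $A_1$ satisfies $\varrho+\varrho^{-1}=-14/25$. This is not an algebraic integer, so $\varrho$ is not a root of unity. Also, $A_1$ has no real eigenvector and $A_1^{-1}B_1\ne A_2^{-1}B_2$. Proposition 1, Corollary 1(ii) and Theorem 3 give the following values, rounded to four decimals.

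| $\tau_d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa$ | 0.8485 | 0.9434 | 0.9912 | 1.0214 | 1.0426 |
| tolerable $\theta$ | all | all | all | $<0.9585$ | $<0.9199$ |

The plant withstands permanent attack exactly when $\tau_d\le3$.

This example also shows why the design in Definition 2 must depend on $\delta$. If $\bar\beta=1$, the input is a fixed sequence. Convergence from one initial state forces that sequence to be bounded, and then all sufficiently large initial states diverge.

### 4.3 Example 3

Let $\tau_d=1$ and

$$A_1=\begin{bmatrix}1.9&0\\0&0.8\end{bmatrix},\quad A_2=\begin{bmatrix}0&-1.5\\1.3&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

Both determinants exceed one, so no product of the modes is Schur stable. Proposition 1 applies to $B_1-B_2$, and $S_1(1)=1/1.9+1/1.95>1$. Thus $\kappa<1$, and all attack probabilities are tolerable.

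## 5 Conclusion

For plants satisfying Assumption 1, the Kraft radius determines how much protection the switching signal can give. It is the optimal rate under permanent deception, it is approached with a stored input, and it fixes the tolerable attack probabilities through (6).

The input is obtained by an averaging argument, and its period may be very long. Efficient synthesis remains open, as does the optimal rate for plants with overlaps.

## Appendix A. Proof of Theorem 1

The argument is a volume count of the kind used in data-rate theorems and by Dettmann et al. (2020).

**Lemma 1.** *Let $X$ be uniform on $\mathbb B$ and $c_n=n^{n/2}$. For every $A\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$,*

$$\mathrm{Prob}\{\|AX\|\le1\}\ge\frac1{c_n\Phi(A)},\qquad \mathrm{Prob}\{\|AX+y\|\le1\}\le\frac{c_n}{\Phi(A)}.$$

**Proof.** Use the right singular vectors of $A$ as axes. The first event contains a box with half-sides $n^{-1/2}\min\{1,1/s_i(A)\}$. The second lies in a box with half-sides $\min\{1,1/s_i(A)\}$. The volume of $\mathbb B$ is between $2^n/c_n$ and $2^n$. ∎

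Let $M=\max\{1,\max_p\|A_p\|\}$. Choose $j$ with $m^j\ge2c_n$, and put $k_0=(j+1)\tau_d$ and $c=(\kappa/M)^{k_0}$. Fix $k\ge1$ and let $r=c\kappa^k$. Let $\mathcal P_k$ be the set of words of length $k$ that can begin a switching signal with dwell time $\tau_d$.

If $w\in\mathcal P_k$ ends in $p$, then

$$\hat w=w\,p^{\tau_d}p_1^{\tau_d}\cdots p_j^{\tau_d}\in\mathcal W_{k+k_0}$$

for all $p_1,\dots,p_j\in\mathcal M$. These words are distinct. The appended part has a transition matrix of norm at most $M^{k_0}$, so $\Phi(\kappa^{-k-k_0}A_{\hat w})\le\Phi(A_w/r)$. By (2),

$$m^j\sum_{w\in\mathcal P_k}\frac1{\Phi(A_w/r)}\le S_{k+k_0}(\kappa)\le1.\tag{A.1}$$

We may assume $\theta>0$. Let $x(0)$ be uniform on $\delta\mathbb B$ and independent of the attacks. Let $\mathcal E_k$ be the event that all packets before time $k$ are lost or forged. It has probability $\theta^k$.

Fix an attack pattern in $\mathcal E_k$. Since $x_a\equiv0$, the inputs before time $k$ depend only on the word $w$ played. Hence $x(k)=A_wx(0)+y_w$ for fixed vectors $y_w$. By Lemma 1, (A.1) and a union bound, $\|x(k)\|\le r\delta$ has probability at most $c_nm^{-j}\le1/2$.

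Consequently the function

$$f_k(x)=\mathrm{Prob}\{\|x(k)\|>r\delta\mid\mathcal E_k,\ x(0)=x\}$$

has mean at least $1/2$ on $\delta\mathbb B$. So $f_k\ge1/4$ on at least one third of that ball. By the reverse Fatou lemma, some point belongs to infinitely many of these sets. This proves (3).

At those times, $\mathbb E\|x(k)\|^2\ge\frac14c^2\delta^2(\theta\kappa^2)^k$, which gives the last assertion. ∎

## Appendix B. Proof of Theorem 2

Divide $x(k)$ and $u(k)$ by $\delta\lambda^k$. This replaces $(A_p,B_p)$ by $(A_p/\lambda,B_p/\lambda)$. Assumption 1 is preserved, because the matrix in (c) is only rescaled column by column.

Throughout this appendix we work with the normalized plant and put $M=\max\{1,\max_p\|A_p\|\}$. By (2), its Kraft sums satisfy $S_T(1)>1$ for some $T$. By supermultiplicativity they are unbounded.

Call two words $w,w'$ of equal length *separated* if the linear map

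$$(x,U)\mapsto(\phi_w(x,U),\phi_{w'}(x,U))$$

is onto $\mathbb R^{2n}$. We first find pairwise separated words with a large Kraft sum. We then use them to construct the input.

### B.1 Two algebraic lemmas

The first lemma is a dwell-time version of a known fact (Ge et al., 2001).

**Lemma 2.** *There is an admissible word $v$ such that $B_v$ has rank $n$.*

**Proof.** Let $\mathcal R_w$ be the range of $B_w$, and let $\mathcal R$ be the sum of these ranges over all admissible words. We have $\mathcal R_{ww'}=A_{w'}\mathcal R_w+\mathcal R_{w'}$. Thus $\mathcal R$ is invariant under the invertible matrices $A_p^{\tau_d}$ and $A_p^{\tau_d+1}$, and hence under $A_p$. It contains the range of each $B_p$, so $\mathcal R=\mathbb R^n$.

Choose an admissible $v$ with $\dim\mathcal R_v$ maximal. Then $A_v\mathcal R_w\subset\mathcal R_v$ for every admissible $w$. Therefore $\mathcal R_v\supset A_v\mathcal R=\mathbb R^n$. ∎

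Fix this word $v$. The next lemma is a form of escape from subvarieties (compare Eskin et al., 2005).

**Lemma 3.** *For every $J$ there are admissible words $r_1,\dots,r_J$ with the following property. For every nonzero row vector $\xi$ and every spanning matrix $D$, the equality $\xi A_{r_j}D=0$ holds for at most $n^2$ indices $j$.*

**Proof.** Let $\mathcal S$ be the semigroup of matrices $A_w$ with $w$ admissible, and let $G$ be its Zariski closure in $GL_n(\mathbb C)$. Then $G$ is a semigroup. For $g\in G$, the descending chain of closed sets $g^iG$ terminates, so $gG=G$. Hence $G$ is a group, and it contains $A_p=A_p^{\tau_d+1}A_p^{-\tau_d}$.

The identity component $G^0$ is an irreducible subgroup of finite index, open and closed in $G$ (Humphreys, 1975, §7.3). Thus $\mathcal S^0=\mathcal S\cap G^0$ is Zariski dense in $G^0$.

Let $E$ be the real linear span of $\mathcal S^0$, of dimension $e\le n^2$. By irreducibility, $\mathcal S^0$ is not contained in finitely many proper subspaces of $E$. Choose $A_{r_1},\dots,A_{r_J}\in\mathcal S^0$ successively, each outside every span of at most $e-1$ earlier ones. Any $e$ of them form a basis of $E$.

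The subspace $V=\sum_{g\in\mathcal S^0}\operatorname{range}(gD)$ satisfies $gV=V$ for all $g\in\mathcal S^0$. It therefore contains the range of $D$. Its complexification is invariant under $G^0$, so $V$ is periodic. Hence $V=\mathbb R^n$.

It follows that $g\mapsto\xi gD$ is a nonzero linear map on $E$. It vanishes at fewer than $e$ of the chosen matrices. ∎

### B.2 A separated family of words

**Lemma 4.** *For every $\Sigma>0$ there is a set $\mathcal C$ of pairwise separated admissible words of equal length such that $\sum_{w\in\mathcal C}\Phi(A_w)^{-1}\ge\Sigma$.*

**Proof.**

**Step 1: Blocks and messages.** Choose $T$ with $S_T(1)\ge16\Phi(A_v)$. Call the elements of $\mathcal A=\{vw:w\in\mathcal W_T\}$ *blocks*, and put $H=|\mathcal A|$. Then

$$\sum_{b\in\mathcal A}\Phi(A_b)^{-1}\ge16.$$

For distinct blocks $b=vw$ and $b'=vw'$,

$$B_b-B_{b'}=[(A_w-A_{w'})B_v,\ B_w-B_{w'}].$$

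This matrix is spanning by Lemma 2 and Assumption 1(c). Let $\mathcal D$ be the set of these differences, so $|\mathcal D|\le H^2$.

Choose, in this order:

- $\varepsilon>0$ with $H^{2\varepsilon}=2$;
- an integer $J\ge2n^3(2H^2/\varepsilon)^n$, and words $r_1,\dots,r_J$ from Lemma 3;
- an integer $\ell\ge1$ with $2^\ell\ge\max_j\Phi(A_{r_j})$;
- a multiple $L=N\ell$ with $\varepsilon L\ge2n\ell$ and $2^{L-1}\ge\Sigma$.

Draw $\rho_1,\dots,\rho_N$ independently from the list $r_1,\dots,r_J$, with uniform index. To each *message* $\mathbf b=(b_1,\dots,b_L)\in\mathcal A^L$ assign the admissible word

$$w(\mathbf b)=(b_L\cdots b_{L-\ell+1}\,\rho_N)\cdots(b_{2\ell}\cdots b_{\ell+1}\,\rho_2)(b_\ell\cdots b_1\,\rho_1).$$

Positions and the $N$ groups are numbered backward in time. All messages use the same $\rho_1,\dots,\rho_N$, so their blocks are aligned.

Let $Q_t(\mathbf b)$ be the transition matrix of the part of $w(\mathbf b)$ after $b_t$. Among the blocks, it depends only on $b_1,\dots,b_{t-1}$. The columns of $B_{w(\mathbf b)}$ belonging to position $t$ are $Q_t(\mathbf b)B_{b_t}$. If $t$ lies in group $g$, then

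$$Q_t(\mathbf b)=PA_{\rho_g}P',\tag{B.1}$$

where $P$ and $P'$ are products of mode matrices. Here $P$ is determined by $\mathbf b$ and $\rho_1,\dots,\rho_{g-1}$, and $P'$ by $\mathbf b$ alone.

For a nonzero row vector $\zeta$, call $t$ a *tie* of $(\mathbf b,\zeta)$ if $\zeta Q_t(\mathbf b)D=0$ for some $D\in\mathcal D$. Call $\mathbf b$ *good* if every $\zeta\ne0$ has at most $\varepsilon L$ ties.

**Step 2: Each message is good with probability at least $1/2$.** Fix $\mathbf b$. Consider ordered tuples $((t_1,D_1),\dots,(t_n,D_n))$ with $D_i\in\mathcal D$ and the $t_i$ in distinct groups. Call such a tuple *singular* if

$$\operatorname{rank}[Q_{t_1}D_1,\dots,Q_{t_n}D_n]<n.$$

Fix a tuple, sort it by group, and reveal $\rho_1,\rho_2,\dots$ in order. If its first $i-1$ matrices have joint rank below $n$, choose a nonzero row vector annihilating them. This vector is determined before the random word in the group of $t_i$ is revealed. By (B.1) and Lemma 3, it annihilates $Q_{t_i}D_i$ with conditional probability at most $n^2/J$. Otherwise the rank increases.

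Thus each tuple is singular with probability at most $n^3/J$. The expected number of singular tuples is at most $(LH^2)^nn^3/J$.

If $\mathbf b$ is not good, the ties of a single $\zeta$ yield at least $(\varepsilon L-n\ell)^n\ge(\varepsilon L/2)^n$ singular tuples. By Markov's inequality and the choice of $J$, this has probability at most $1/2$.

Give $\mathbf b$ the weight $\pi(\mathbf b)=\prod_t\Phi(A_{b_t})^{-1}$. The total weight is at least $16^L$. We can therefore fix $\rho_1,\dots,\rho_N$ so that the good messages have total weight at least $16^L/2$.

**Step 3: For each $\mathbf b$, at most $4^L$ good messages give words not separated from $w(\mathbf b)$.** Let $\mathbf b'$ be such a message. There is a pair $(\zeta,\zeta')\ne(0,0)$ with $\zeta\phi_{w(\mathbf b)}\equiv\zeta'\phi_{w(\mathbf b')}$. Comparing coefficients of $x$ and using invertibility gives $\zeta'\ne0$. Comparing coefficients of the input gives

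$$\zeta Q_t(\mathbf b)B_{b_t}=\zeta'Q_t(\mathbf b')B_{b'_t},\qquad t=1,\dots,L.\tag{B.2}$$

Let $\Xi_t\subset\mathbb R^{2n}$ be the space of all pairs solving the first $t$ equations, with $\Xi_0=\mathbb R^{2n}$. Given $b'_1,\dots,b'_{t-1}$, call a block *neutral* if using it as $b'_t$ gives $\Xi_t=\Xi_{t-1}$.

The actual block $b'_t$ fails to be neutral at most $2n$ times, because each failure lowers the dimension. If two different blocks are neutral at $t$, both resulting equations hold for our pair $(\zeta,\zeta')\in\Xi_{t-1}$. Subtracting them shows that $t$ is a tie of $(\mathbf b',\zeta')$.

Hence $b'_t$ is the unique neutral block at all but at most $2n+\varepsilon L\le2\varepsilon L$ positions. The exceptional positions and their blocks determine $\mathbf b'$ by induction on $t$. There are at most $2^LH^{2\varepsilon L}=4^L$ possibilities.

**Step 4: Selection.** We finish with a Gilbert–Varshamov type argument. Join two distinct good messages when their words are not separated. The count in Step 3 includes $\mathbf b$ itself, so all degrees are below $4^L$.

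A greedy coloring uses at most $4^L$ colors, and some color class has weight at least $4^L/2$. By the choice of $\ell$, we have $\Phi(A_{w(\mathbf b)})\le2^L/\pi(\mathbf b)$. The words of this class are pairwise separated and have Kraft sum at least $2^{L-1}\ge\Sigma$. ∎

### B.3 Construction of the input

**Lemma 5.** *There are $T$ and one input $\bar U$ of length $T$ such that every $x\in\mathbb B$ has a word $w\in\mathcal W_T$, beginning with $v$, for which $\|\phi_w(x,\bar U)\|\le1/2$.*

**Proof.** Put $R=1+2\|A_v\|$, and take $\mathcal C$ from Lemma 4 with $\Sigma=3c_nR^n$. Let $T_0$ be the length of its words. It contains at least two words, say $a$ and $a'$.

Let $i$ be a large integer and put $\eta=2^{-i^2}$. All constants below are independent of $i$. Say that a compact set $K$ is *served in time $t$* if there is one input of length $t$ under which each point of $K$ is taken into $\eta\mathbb B$ by some admissible word. The ball $\eta\mathbb B$ is served in time $0$. We enlarge the served set by placing new inputs in front of the old ones.

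**Step 1: A small served set can be doubled.** Let $K\subset\mathbb B$ be served in time $t$. Take three independent uniform random vectors:

- $X$ on $\mathbb B$;
- $U'$ on a ball so small that $\|B_wU'\|\le1$ for all $w\in\mathcal C$;
- $F$ on $R\mathbb B$.

Let $B_v^+$ be a right inverse of $B_v$, and put $U=(U',B_v^+F)$. For $w\in\mathcal C$, define

$$Y_w=\phi_{wv}(X,U)=A_v\phi_w(X,U')+F.$$

When $\|A_wX\|\le1$, the set $K-A_v\phi_w(X,U')$ lies in $R\mathbb B$. Lemma 1 gives

$$\sum_{w\in\mathcal C}\mathrm{Prob}\{Y_w\in K\}\ge\sum_{w\in\mathcal C}\frac{\mu(K)}{c_nR^n\Phi(A_w)}\ge3\mu(K).$$

For $w\ne w'$, the pair $(\phi_w(X,U'),\phi_{w'}(X,U'))$ is a surjective linear image of a vector with bounded, compactly supported density. It therefore has bounded density. Since $A_v$ is invertible and $F$ is independent, so does $(Y_w,Y_{w'})$. The Bonferroni inequality yields

$$\mathrm{Prob}\{Y_w\in K\text{ for some }w\in\mathcal C\}\ge3\mu(K)-C_1\mu(K)^2,$$

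where $C_1\ge2$ is independent of $K$.

Put $\mu_0=1/C_1$. If $\mu(K)\le\mu_0$, then for some value of $U$ the compact set

$$\{x\in\mathbb B:\ \phi_{wv}(x,U)\in K\text{ for some }w\in\mathcal C\}$$

has measure at least $2\mu(K)$. It is served in time $t+T_0+|v|$.

Start from $\eta\mathbb B$, of measure $2^{-ni^2}$. After at most $ni^2$ rounds, we obtain a served subset of $\mathbb B$ of measure greater than $\mu_0$.

**Step 2: The unserved fraction can be squared.** Fix $\omega\in(0,1)$ so close to one that $\chi=\omega^{-2n}$ satisfies $h_*:=\chi(1-\mu_0)<1$. Put $c_1=(1-\omega)M^{-T_0}$.

Suppose that $K$ is served in time $t$ and misses at most a fraction $h$ of a ball $\mathbb B(z,r)$. Choose $Y,Y'$ independently and uniformly in $\mathbb B(z,\omega r)$. Since $a$ and $a'$ are separated, there is a linear function $(Z,U)$ of $(Y,Y')$ with

$$\phi_a(Z,U)=Y,\qquad\phi_{a'}(Z,U)=Y'.$$

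Fix $y$ with $\|y\|\le c_1r$. Under the input $U$, the two words take $Z+y$ to $Y+A_ay$ and $Y'+A_{a'}y$. These points are independent, and each is uniform on a ball of radius $\omega r$ inside $\mathbb B(z,r)$. Both miss $K$ with probability at most $\chi h^2$.

Averaging over $y$, we find a value of $(Z,U)$ for which a set served in time $t+T_0$ misses at most a fraction $\chi h^2$ of $\mathbb B(Z,c_1r)$.

Apply this $i$ times, starting from the set in Step 1. Each round squares $\chi h$. We obtain a set $K$, served in time $t\le C_2i^2$, that misses at most a fraction $h_i=h_*^{2^i}$ of some ball $\mathbb B(z,c_1^i)$.

**Step 3: The remaining holes are harmless.** Take $i$ so large that $2h_i^{1/n}\le1/2$, and let $x\in\mathbb B(z,c_1^i/2)$. The ball about $x$ of radius $2h_i^{1/n}c_1^i$ lies in $\mathbb B(z,c_1^i)$ and occupies a fraction greater than $h_i$ of it. It therefore contains a point of $K$.

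Use for $x$ the word that serves this point. The final state has norm at most

$$\eta+2M^{C_2i^2}h_*^{2^i/n}.$$

For large $i$, this is at most $2\eta$.

Finally, place $v$ in front, with input $B_v^+z$. It maps $r\mathbb B$ into $\mathbb B(z,c_1^i/2)$, where $r=c_1^i/(2\|A_v\|)$. For large $i$, we have $2\eta\le r/2$. Thus one input takes every point of $r\mathbb B$ into $\frac r2\mathbb B$ along a suitable word. Dividing that input by $r$ proves the lemma. ∎

Let $\bar u(0),\dots,\bar u(T-1)$ be the entries of $\bar U$. Undoing the normalization gives (5). Choosing the first suitable word in a fixed order defines a Borel switching law with dwell time $\tau_d$. Within each period, the normalized state is bounded by a fixed constant. This proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Necessity is Theorem 1. The equivalent form follows from (2) when $\theta>0$, and both conditions hold when $\theta=0$. If $\kappa<1$, sufficiency is Theorem 2.

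Suppose now that $\kappa\ge1$ and $\theta\kappa^2<1$. Choose $\lambda>\kappa$, $\hat\theta>0$ and $\varepsilon\in(0,1)$ with

$$\theta^{1-\varepsilon}\le\hat\theta<\lambda^{-2}.$$

A received state of norm greater than $\bar\gamma$ must be genuine. We modify the stored input so that the state is eventually that large at most times.

**Step 1: Avoiding the origin.** Work with the normalized plant of Appendix B. Take $T$ and $\bar U$ from Lemma 5, and separated words $a,a'$ of length $T_0$. Choose $j$ with $2^j\ge1+M^{T_0}$ and $T_0\le\varepsilon jT$. The input

$$U_1=(2^j\bar U,\,2^{j-1}\bar U,\dots,2\bar U)$$

takes each point of $2^j\mathbb B$ into $\mathbb B$ along some admissible word.

Let $\mathcal Z$ be the set of points from which some word of length at most $jT$, possibly empty, reaches zero under the corresponding part of $U_1$. By invertibility, $\mathcal Z$ is finite.

For $y,y'\in\mathcal Z$, the equations

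$$\phi_a(x,U_0)=y,\qquad\phi_{a'}(x,U_0)=y'$$

define an affine space of codimension $2n$ in $(x,U_0)$. Its projection onto $U_0$ has positive codimension. Choose $U_0$ outside these finitely many projections, with $\|B_aU_0\|\le1$ and $\|B_{a'}U_0\|\le1$.

By compactness, there is $c'>0$ such that for each $x\in\mathbb B$, one of $a,a'$ leads to a point $y\in2^j\mathbb B$ at distance at least $c'$ from $\mathcal Z$. Play that word, and then a word that takes $y$ into $\mathbb B$ under $U_1$.

Every state in this second part has the form $A_w(y-z)$ with $z\in\mathcal Z$ and $|w|\le jT$. Its norm is therefore at least a fixed $c>0$.

Repeat the input $(U_0,U_1)$ periodically and undo the normalization. For each $\|x(0)\|\le\delta$, we obtain a deterministic *nominal* trajectory. It satisfies $\|x(k)\|\le C\delta\lambda^k$ at all times, and $\|x(k)\|\ge c\delta\lambda^k$ outside the first $T_0$ steps of each period.

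Since $\lambda>1$, at least $(1-\varepsilon)k-C_3$ of the times before $k$ have nominal norm greater than $\bar\gamma$. Here and below, constants may depend on $\delta$ and $\bar\gamma$, but not on $x(0)$ or the false data.

**Step 2: Using one genuine packet.** Follow the nominal scheme until the first time $k^*$ at which a received state has norm greater than $\bar\gamma$. The event $k^*\ge k$ requires an attack at every one of the times just counted. Hence

$$\mathrm{Prob}\{k^*\ge k\}\le C_4\hat\theta^{\,k}.$$

At time $k^*$, the controller knows $x(k^*)$ and $\sigma(k^*)$. It announces this by adding a fixed nonzero vector to the stored input. The switching law notices the deviation at time $k^*+1$. It holds $\sigma(k^*)$ for $\tau_d$ more steps, plays $v$, and then keeps its last mode. The dwell time is respected.

The controller can predict all these modes and states. Since $B_v$ has rank $n$, it steers the state to zero during $v$, and applies $u=0$ afterwards.

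With $k_1=1+\tau_d+|v|$, we have $x(k)=0$ for $k\ge k^*+k_1$, and $\|x(k)\|\le C_5\lambda^k$ for all $k$. Therefore

$$\mathbb E\|x(k)\|^2\le C_5^2\lambda^{2k}\,\mathrm{Prob}\{k^*\ge k-k_1\}\le C_6(\hat\theta\lambda^2)^k.$$

Since $\hat\theta\lambda^2<1$, the proof is complete. ∎

## Appendix D. Proofs of Proposition 1 and the corollaries

**Proof of Proposition 1.** (i) A common invariant subspace containing the ranges of all $B_p$ is periodic and contains the ranges of both kinds of difference. So either hypothesis gives Assumption 1(b).

For (c) under the first hypothesis, let $p\ne q$ be the letters of $w,w'$ at their last disagreement, and let $s$ be the common suffix after it. Then $B_w-B_{w'}$ contains the spanning block $A_s(B_p-B_q)$.

Under the second hypothesis, take instead the first disagreement, after a common prefix $s$. The corresponding block of $B_w-B_{w'}$ is

$$A_wA_s^{-1}(A_p^{-1}B_p-A_q^{-1}B_q)+(A_w-A_{w'})A_s^{-1}A_q^{-1}B_q.$$

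Hence the range of the matrix in (c) contains the range of the first summand, which is spanning.

(ii) A periodic subspace is invariant under $A_1^j$ for some $j\ge1$. The map $z\mapsto z^j$ is injective on the spectrum of $A_1$ and has nonzero derivative there. By Hermite interpolation, $A_1$ is a polynomial in $A_1^j$. The subspace is therefore invariant under $A_1$. If it contains the range of $D$, controllability makes it $\mathbb R^n$.

Finally, outside a countable union of proper algebraic sets, all $A_p$ are invertible, every positive power of $A_1$ has distinct eigenvalues, and all pairs $(A_1,B_p-B_q)$ with $p\ne q$ are controllable. ∎

**Proof of Corollary 1.** (i) We have $\Phi(A)\ge|\det A|$, with equality when $s_n(A)\ge1$. Hence $S_T(\lambda)\le(\lambda/\kappa_0)^{nT}$, with equality when $\lambda\le\min_ps_n(A_p)$. The assertions follow from (2).

(ii) Here $S_T(\lambda)=|\mathcal W_T|\min\{1,\lambda/a\}^{nT}$. For $T>\tau_d$, distinguishing whether the last run is longer than $\tau_d$ gives

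$$|\mathcal W_T|=|\mathcal W_{T-1}|+(m-1)|\mathcal W_{T-\tau_d}|.$$

Thus $|\mathcal W_T|^{1/T}\to z$. By supermultiplicativity, the limit is also the supremum. Now apply (2). ∎

**Proof of Corollary 2.** We use the zooming idea of Brockett and Liberzon (2000). All words supplied by Lemma 5 begin with the same letter $p_0$. Fix $p_1\ne p_0$. Both ends keep a scale $\delta_j$, with $\delta_0=1$, and the stored input in period $j$ is

$$u(jT+i)=\delta_j\lambda^i\bar u(i),\qquad0\le i<T.$$

If $\|x(jT)\|\le\delta_j$, the switching law plays a word from Lemma 5. Otherwise it holds $p_1$ throughout the period.

If the controller receives $p_1$ at time $jT$, it sets $\delta_{j+1}=\Lambda\delta_j$. It acknowledges this by adding $\delta_j$ times a fixed unit vector to $u(jT)$. Otherwise it sets $\delta_{j+1}=\lambda^T\delta_j$. The switching law sees the inputs, so it knows $\delta_{j+1}$.

Modes cannot be forged. Thus once $\|x(jT)\|\le\delta_j$, this remains true and the state decays at rate $\lambda$.

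Before then, $\|x((j+1)T)\|\le C_7\|x(jT)\|$, with $C_7$ independent of $\Lambda$. The increments of $\ln(\|x(jT)\|/\delta_j)$ are bounded above by independent, identically distributed variables with mean

$$\ln C_7-(1-\bar\beta)\ln\Lambda-\bar\beta T\ln\lambda.$$

Choose $\Lambda$ so large that this is negative. By the strong law of large numbers, $\|x(jT)\|\le\delta_j$ occurs at a finite time almost surely. ∎
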